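# Reflective Agents Against Arbitrarily Powerful Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflective oracles give Bayesian agents a grain of truth about other agents that use the same oracle. We ask how much a more powerful opponent, outside the agent's class, can win. Ordinary Bayesians can be made to lose every round of matching pennies. We show that in $N$ rounds of a known repeated game, no opponent, computable or not, holds a reflective Bayesian more than $(1+o(1))\sqrt{\tfrac12N\ln\ln N}$ below its security level. This is true for every oracle, every positive lower semicomputable prior, and every discount factor. In matching pennies the constant is exact, and no Bayesian with a universal prior achieves a smaller one. For myopic Bayesians with different oracles, the possible limits of empirical play are exactly the correlated equilibria that avoid weakly dominated actions. Finally, reflective Thompson sampling with a program-length prior has sublinear regret against each computable policy in every environment.

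## 1 INTRODUCTION

Suppose an agent plays a repeated game by putting a prior on possible opponents and acting optimally with respect to its posterior. It learns to best respond if the prior contains a *grain of truth* [KL93]. Leike, Taylor, and Fallenstein [LTF16] use reflective oracles [FTC15] to build a class that contains all computable policies together with its own Bayes-optimal policies. Wyeth et al. [WHLT25] complete and extend their results. These guarantees assume that the opponent belongs to the class. How much can an opponent outside the class win?

For example, take matching pennies, with the agent choosing the row.

| | α | β |
|---|---|---|
| **α** | 1, 0 | 0, 1 |
| **β** | 0, 1 | 1, 0 |

Tossing a coin secures reward $1/2$ per round, but a Bayes-optimal agent may randomize only when it is exactly indifferent. An opponent who knows the agent's policy wins every round in which it does not randomize. Thus a deterministic agent such as AIXI loses every round. The usual remedy is to give up exact optimization and add noise [Han57].

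We show that reflective agents need no such remedy. In Section 3 we determine the exploitability of reflective Bayesians, including the leading constant. In Section 4 we drop the assumption of a shared oracle, which Wyeth et al. [WHLT25, Sec. 11] single out as hard to justify, and characterize the resulting limits of myopic play. In Section 5 the environment is unknown and arbitrary. There Thompson sampling [LLOH16] has sublinear regret, of order $\sqrt K$ up to logarithms in $K$ episodes when the prior and the truncation error decay fast enough.

The closest earlier result is due to Kusum [Kus26], who proves that the reflective Solomonoff predictor is calibrated on every sequence. Our Lemma 5 adapts the comparison argument used there to agents that act. That argument is related to Levin's neutral measures [Lev76] and to defensive forecasting, which Vovk [Vov05] uses to design low-regret decision rules. Correlated equilibrium is known to follow from calibration [FV97], and from Bayesian learning under an ex ante absolute continuity assumption [Nya94].

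Adversarial guarantees have also been obtained from expert algorithms [ACFS02, PH05], from minimax duality [BDKP15], and from beliefs that are re-optimized in each round [XZ23]. These approaches construct an algorithm for the adversarial problem. Our agents are unmodified, and their priors are not chosen with an adversary in mind.

The idea behind the proofs is that the class contains the agent, so it also contains hypotheses that simulate the agent and act against it. For the objectives we consider, these hypotheses are as dangerous as any opponent outside the class.

## 2 REFLECTIVE ORACLES

### 2.1 PRELIMINARIES

Let $\lambda_T^O(b\mid x)$ be the probability that the probabilistic Turing machine $T$ with oracle $O$ outputs the bit $b$ on input $x$. The oracle answers a query $(T,x,p)$, where $p\in\mathbb Q$, with $1$ with probability $O(T,x,p)$, independently in each call. It is *reflective* iff
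$$\lambda_T^O(1\mid x)>p\ \Rightarrow\ O(T,x,p)=1,\qquad \lambda_T^O(0\mid x)>1-p\ \Rightarrow\ O(T,x,p)=0.$$
Reflective oracles exist, and one of them is limit computable [LTF16, Thm. 6]. Fix any reflective oracle $O$.

A real function $f$ is *$O$-computable* iff some oracle machine on input $(x,k)$ almost surely returns a rational within $2^{-k}$ of $f(x)$. These functions are closed under computable real operations, recursion, and series with effective tail bounds. A *kernel* maps strings to distributions on a finite set $\mathcal Y$.

The following lemma is essentially contained in [LTF16, Sec. 2.2 and Thm. 22].

**Lemma 1 (Enumeration and Maximization).**

(a) *There is a uniformly $O$-computable list $\nu_1,\nu_2,\dots$ of all $O$-computable kernels to $\mathcal Y$.*

(b) *If $f(x,y)$ is $O$-computable, then some $O$-computable kernel is supported on $\arg\max_y f(x,y)$ for every $x$.*

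*Proof.* An $O$-computable probability can be sampled by comparing it with a uniform random number. Conversely, if $T$ almost surely outputs a bit, then binary search with the queries $(T,x,p)$ computes its output probability.

(a) For arbitrary $T$ this search converges to a random point, and we can toss a coin with that bias in finite time almost surely. The resulting probability $\overline\lambda{}_T^O(1\mid x)$ is therefore $O$-computable uniformly in $T$. Let $\nu_j(\cdot\mid x)$ be the distribution closest in Euclidean distance to $(\overline\lambda{}_{T_j}^O(1\mid x,y))_{y\in\mathcal Y}$, where $T_j$ is the $j$-th machine.

(b) Order $\mathcal Y$ as $y_1,\dots,y_n$. For $j<n$, query the oracle with threshold $1/2$ about a machine that outputs $1$ with probability
$$\tfrac12+\tfrac12\tanh\big(f(x,y_j)-\max_{l>j}f(x,y_l)\big)$$
and $0$ otherwise. Return the first $y_j$ with answer $1$, or $y_n$ if there is none. The result is always a maximizer. ∎

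### 2.2 UNIVERSAL MIXTURES

A *history* is a finite string of action–outcome pairs, and $h_t$ is the history before time $t$. A *policy* is a kernel for the next action, and a *hypothesis* is a kernel for the next outcome. We write $\mathbb P_\nu^\pi$ and $\mathbb E_\nu^\pi$ for the process generated by a policy $\pi$ and a hypothesis $\nu$.

The *likelihood* $\nu(h)$ is the product of the probabilities that $\nu$ gives to the outcomes in $h$. Mixtures are formed by averaging likelihoods. We say that $\xi$ *dominates* $\nu$ iff $\xi(h)\ge c_\nu\nu(h)$ for some $c_\nu>0$ and all $h$.

A *universal mixture* is an $O$-computable hypothesis that dominates all $O$-computable hypotheses. Every positive lower semicomputable prior yields one [LTF16, Sec. 3.2; WHLT25, Thm. 20]. Its conditional probabilities are positive because it dominates the uniform hypothesis.

## 3 BAYESIAN AGENTS

### 3.1 SETUP

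In each round the agent picks $a_t\in\mathcal A$ while the other players jointly pick $y_t\in\mathcal Y$. Both sets are finite. The agent observes $y_t$ and receives the reward $r_t=u(a_t,y_t)$, where $u$ is a known function with rational values in $[0,1]$.

An *opponent* is an arbitrary kernel $\mu(y\mid h)$. It may depend on the agent's policy and oracle, but it does not see the current random choice: $a_t$ and $y_t$ are independent given $h_t$. In this section the hypotheses are opponents.

For a rational discount factor $\gamma\in[0,1)$, put $\kappa:=1/(1-\gamma)$ and
$$V_\nu^\pi(h_t):=(1-\gamma)\,\mathbb E_\nu^\pi\Big[\sum_{k\ge0}\gamma^kr_{t+k}\Bigm|h_t\Big].$$
The value $V_\nu^\pi(ha)$ is defined likewise with the first action fixed. The optimal value $V_\nu^*$ is $O$-computable if $\nu$ is [LTF16, Lem. 23]. An agent with $\gamma=0$ is *myopic*.

**Definition 2 (Reflective Bayesian).** A *reflective Bayesian* is an $O$-computable policy that is optimal at every history for some universal mixture $\xi$.

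By Lemma 1(b) there is one for every $\xi$. The *security level* is $v:=\max_{p\in\Delta\mathcal A}\min_y\sum_ap(a)u(a,y)$. We define the *exploitability* $X_N$ and the scale $\ell$ by
$$X_N(\pi):=\sup_\mu\mathbb E_\mu^\pi\sum_{t\le N}(v-r_t),\qquad \ell(N):=\sqrt{\tfrac12N\ln\ln N}.$$

**Theorem 3 (Exploitability of Bayesian Agents).**

(a) *In every game, every reflective Bayesian $\pi$ satisfies $\limsup_NX_N(\pi)/\ell(N)\le1$. Moreover, against every opponent,*
$$\limsup_N\frac1{\ell(N)}\sum_{t\le N}(v-r_t)\le1\quad\text{almost surely.}$$

(b) *In matching pennies, let $\xi$ be any hypothesis that dominates all computable opponents, and let $\pi$ be any $\xi$-optimal policy. Then $\limsup_NX_N(\pi)/\ell(N)\ge1$.*

So in matching pennies the upper limit equals $1$ for every reflective Bayesian. Part (b) makes no computability assumption on $\xi$ or $\pi$. Part (a) needs one, as the next example shows.

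**Example 4 (Dominance is Not Enough).** Let $\xi$ be a universal mixture for matching pennies, and let $\rho$ play α with probability $2/3$ in every round. A myopic agent with belief $p\xi+(1-p)\rho$ is indifferent at $h$ iff
$$p\,\xi(h)\big(\xi(\alpha\mid h)-\tfrac12\big)+(1-p)\rho(h)/6=0.$$
For each $h$ at most one $p$ solves this. So for all but countably many $p\in(0,1)$ the optimal policy is deterministic and $X_N=N/2$. For every rational $p\in(0,1)$ the belief is a universal mixture and Theorem 3(a) applies. ◇

### 3.2 PROOF OF THE UPPER BOUND

We first show that an exponential moment bound under the agent's belief has consequences against every opponent. The mixture over $\lambda$ below is Robbins' method [Rob70].

**Lemma 5 (Iterated Logarithm Against Every Opponent).** *Let $\xi$ be a universal mixture, let $\pi$ be $O$-computable, and let $D(h,a,y)$ be bounded and $O$-computable. Suppose there is a $\lambda_0>0$ such that*
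$$\sum_{a,y}\pi(a\mid h)\xi(y\mid h)e^{\lambda D(h,a,y)}\le e^{\lambda^2/8}\tag{1}$$
*for all $h$ and $0<\lambda\le\lambda_0$. Put $S_N:=\sum_{t\le N}D(h_t,a_t,y_t)$. Then $\sup_\mu\mathbb E_\mu^\pi S_N\le(1+o(1))\ell(N)$, and $\limsup_NS_N/\ell(N)\le1$ almost surely against every opponent.*

*Proof.* Take $\lambda_0$ and $\delta>0$ rational, let $\lambda_j:=\lambda_0(1+\delta)^{-j}$, and define
$$Z(h_{N+1}):=\sum_{j\ge1}j^{-1-\delta}e^{\lambda_jS_N-\lambda_j^2N/8},\qquad f(h,y):=\sum_a\pi(a\mid h)\frac{Z(hay)}{Z(h)}.$$
Both functions are positive and $O$-computable, and (1) gives $\sum_y\xi(y\mid h)f(h,y)\le1$. Normalizing $\xi(y\mid h)f(h,y)$ yields an $O$-computable opponent $\nu$. On every history,
$$\prod_{t\le N}f(h_t,y_t)\le\frac{\nu(h_{N+1})}{\xi(h_{N+1})}\le\frac1{c_\nu}.$$
Now let
$$M_N:=\prod_{t\le N}\frac{Z(h_{t+1})}{Z(h_t)f(h_t,y_t)}.$$
Given $h_t$ and $y_t$, the action $a_t$ has law $\pi(\cdot\mid h_t)$. Hence $M_N$ is a positive martingale with mean $1$ against every opponent. In particular $\mathbb E_\mu^\pi\ln M_N\le0$, and $\sup_NM_N<\infty$ almost surely.

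We have $Z(h_{N+1})\le CM_N$ with $C:=Z(h_1)/c_\nu$, which does not depend on $\mu$. Keeping one term of $Z$ gives
$$S_N\le\frac{\lambda_jN}8+\frac{(1+\delta)\ln j+\ln C+\ln M_N}{\lambda_j}.$$
For large $N$, choose $j=O(\ln N)$ with $\lambda^*\le\lambda_j\le(1+\delta)\lambda^*$, where $\lambda^*:=\sqrt{8\ln\ln N/N}$. Then
$$S_N\le(1+\delta+o(1))\ell(N)+\lambda_j^{-1}\ln M_N.$$
Both claims follow because $1/\lambda_j=o(\ell(N))$ and $\delta$ is arbitrary. ∎

For a forward-looking agent, fluctuations of the value add to those of the reward. They do not affect the constant, because the value can fluctuate only by exceeding $v$, and the excess compensates the agent.

*Proof of Theorem 3(a).* Let $W(h):=V_\xi^*(h)-v$. Repeating a maximin mixed action is a possible policy, so $0\le W\le1$. Define
$$D(h,a,y):=v-u(a,y)+\kappa W(h)-\kappa W(hay).$$
The sum $S_N$ differs from $\sum_{t\le N}(v-r_t)$ by at most $\kappa$, so it suffices to check (1).

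Fix $h$ and draw $(a,y)$ from $\pi(\cdot\mid h)\times\xi(\cdot\mid h)$. Write $r:=u(a,y)$, $W':=W(hay)$, and $m:=\mathbb EW'$. The Bellman equation reads $\kappa W(h)=\mathbb Er-v+(\kappa-1)m$. Therefore
$$e^{\lambda D-\lambda^2/8}=e^{\lambda(\kappa-1)m}\,G\,e^{-\lambda\kappa W'},\qquad G:=e^{\lambda(\mathbb Er-r)-\lambda^2/8}.$$
Hoeffding's lemma gives $\mathbb EG\le1$, and $G\ge e^{-2\lambda}$ for $\lambda\le1$. Using $1-e^{-z}\ge ze^{-z}$ with $z=\lambda\kappa W'\le\lambda\kappa$, we get
$$\mathbb E\big[Ge^{-\lambda\kappa W'}\big]\le1-\lambda\kappa e^{-\lambda(\kappa+2)}m.$$
Choose $\lambda_0\in(0,1]$ with $\kappa e^{-\lambda_0(\kappa+2)}\ge\kappa-1$. For $\lambda\le\lambda_0$ the right side is at most $e^{-\lambda(\kappa-1)m}$, which proves (1). ∎

**Corollary 6 (Myopic Bayesians Have No Regret).** *Let $\pi$ be a myopic reflective Bayesian and let $\phi(h,a)\in\mathcal A$ be computable. Against every opponent, almost surely*
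$$\sum_{t\le N}\big(u(\phi(h_t,a_t),y_t)-r_t\big)\le(2+o(1))\ell(N).$$

*Proof.* Let $D$ be half the summand. It lies in an interval of length $1$. Its mean under $\pi\times\xi$ is nonpositive because $\pi$ uses only best responses. Hoeffding's lemma gives (1). ∎

### 3.3 PROOF OF THE LOWER BOUND

We first exhibit a computable opponent that trains the agent to play α. We then reverse its bias by an amount too small to be noticed in time. The second step is a change of measure of the kind used in sequential testing [Far64].

*Proof of Theorem 3(b).* **Step 1.** Fix $L\ge1$ with $\gamma^{L+1}\le(1-\gamma)/2$. Recursively, call a time *open* if none of the previous $L$ times is a trigger, and call it a *trigger* if it is open and the agent plays β. The computable opponent $\nu$ plays α with probability $\frac12+b_t$ at open times, where $b_t:=1/(4\sqrt t)$, and with probability $\frac12$ otherwise.

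Let $d_t:=|\xi(\alpha\mid h_t)-\nu(\alpha\mid h_t)|$. Pinsker's inequality, the chain rule for relative entropy, and dominance give
$$2\,\mathbb E_\nu^\pi\sum_td_t^2\le\ln(1/c_\nu).\tag{2}$$

Suppose $t$ is open and $\pi(\beta\mid h_t)>0$. Then $V_\xi^\pi(h_t\beta)=V_\xi^*(h_t)\ge\frac12$, whereas
$$V_\nu^\pi(h_t\beta)\le\tfrac12-(1-\gamma)b_t+\gamma^{L+1}b_t\le\tfrac12-\frac{b_t}{2\kappa}.$$
Values lie in $[0,1]$, so subtracting the Bellman equations for $\xi$ and $\nu$ and iterating gives
$$\frac{b_t}{2\kappa}\le V_\xi^\pi(h_t\beta)-V_\nu^\pi(h_t\beta)\le\sum_{k\ge0}\gamma^k\,\mathbb E_\nu^\pi[d_{t+k}\mid h_t\beta].$$
By Cauchy–Schwarz, the square of the right side is at most $\kappa\sum_k\gamma^k\mathbb E_\nu^\pi[d_{t+k}^2\mid h_t\beta]$. Taking expectations and summing over $t$,
$$\sum_t\frac{b_t^2}{4\kappa^2}\,\mathbb P_\nu^\pi[t\text{ is a trigger}]\le\kappa^2\,\mathbb E_\nu^\pi\sum_td_t^2,$$
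which is finite by (2). Every β is played at a trigger or within $L$ steps after one. Hence
$$\sum_t\frac1t\,\mathbb P_\nu^\pi[a_t=\beta]<\infty.\tag{3}$$

**Step 2.** Fix an integer $B\ge4$ and put $\delta:=1/B$. Let $E_k$ be the event that β is played more than $\delta B^k$ times in the interval $(B^{k-1},B^k]$. By (3) and Markov's inequality, $\sum_k\mathbb P_\nu^\pi[E_k]<\infty$. So $\mathbb P_\nu^\pi[E_k]\le1/k$ for infinitely many $k$. We let $k\to\infty$ through these values and set
$$N:=B^k,\qquad\eta:=\sqrt{\frac{(1-\delta)\ln k}{2N}}.$$
Let $\mu$ follow $\nu$ up to time $B^{k-1}$ and afterwards play α with probability $\frac12-\eta$.

In the interval we have $b_t=o(\eta)$ uniformly. Thus $\Lambda:=\ln(\mu(h_{N+1})/\nu(h_{N+1}))$ is a sum of at most $N$ increments of size $O(\eta)$, each with conditional $\mu$-mean $(2+o(1))\eta^2$. These means add up to at most $(1-\delta+o(1))\ln k$, and the martingale part has variance $O(\ln k)$. By Chebyshev's inequality, $\Lambda\le(1-\delta/2)\ln k$ with $\mu$-probability $1-o(1)$. Consequently
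$$\mathbb P_\mu^\pi[E_k]\le k^{1-\delta/2}\,\mathbb P_\nu^\pi[E_k]+o(1)=o(1).$$

Within the interval, each α loses $\eta$ in expectation relative to $v=\frac12$, and each β gains $\eta$. Before the interval the agent gains at most $\sum_{t\le N}b_t\le\sqrt N$. Therefore
$$X_N(\pi)\ge(1-3\delta-o(1))\,\eta N-\sqrt N.$$
Since $\ln k\sim\ln\ln N$, we get $\limsup_NX_N(\pi)/\ell(N)\ge(1-3\delta)\sqrt{1-\delta}$. Now let $B\to\infty$. ∎

## 4 AGENTS WITH DIFFERENT ORACLES

### 4.1 CORRELATED EQUILIBRIA

Let $n$ agents repeatedly play a finite game with rational rewards $u_i\in[0,1]$. Agent $i$ is a myopic reflective Bayesian with its own oracle $O_i$, and it treats the others jointly as its opponent. Let $\hat q_N$ be the empirical distribution of the first $N$ action profiles.

A distribution $q$ on profiles is a *correlated equilibrium* iff
$$\sum_aq(a)\big(u_i(\phi(a^i),a^{-i})-u_i(a)\big)\le0$$
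for all $i$ and all $\phi:\mathcal A_i\to\mathcal A_i$. An action is *admissible* iff it is a best response to some full-support distribution on the others' profiles. Equivalently, no mixed action weakly dominates it [Pea84]. Let $\mathcal Q$ be the set of correlated equilibria that use only admissible actions.

**Theorem 7 (Limits of Play).**

(a) *For any oracles and universal mixtures, almost surely all limit points of $\hat q_N$ lie in $\mathcal Q$.*

(b) *For every $q\in\mathcal Q$ there are oracles, positive computable priors, and myopic reflective Bayesians such that $\hat q_N\to q$ almost surely.*

With a shared oracle the agents have a grain of truth, so their mixed actions approach the Nash equilibria [KL93, WHLT25] and the limit points lie in the convex hull of these. The set $\mathcal Q$ can be strictly larger, for example in the game of chicken [Aum74].

### 4.2 PROOF OF THEOREM 7

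For part (b), each oracle will store its owner's recommendations. That oracles can store arbitrary data is observed in [WHLT25]. We need a measurable version, to ensure that an oracle does not also reveal the others' recommendations.

**Lemma 8.** *There is a Borel map $x\mapsto O_x$ from infinite binary sequences to reflective oracles such that $x$ is $O_x$-computable.*

*Proof.* We adapt the fixed point argument of [FTC15]. Regard oracles as points of a countable product of unit intervals. The function $O\mapsto\lambda_T^O(b\mid s)$ is lower semicontinuous, being the supremum of the continuous probabilities of outputting $b$ within $k$ steps.

Given $O$, assign to the query $(T,s,p)$ the set $\{1\}$ if $\lambda_T^O(1\mid s)>p$, the set $\{0\}$ if $\lambda_T^O(0\mid s)>1-p$, and $[0,1]$ otherwise. For one machine $T_\bot$ that never halts, assign $\{x_k\}$ instead of $[0,1]$ to $(T_\bot,1^k,\frac12)$. The product of these sets is nonempty, convex, and compact, and it has a closed graph as a function of $(x,O)$.

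By the Kakutani–Fan–Glicksberg theorem there is a fixed point $O$ for every $x$. It is reflective and computes $x$. The set of these pairs $(x,O)$ is compact, and a Borel set with compact sections has a Borel selector [Kec95, Thm. 18.18]. ∎

*Proof of Theorem 7.* (a) Beliefs have full support, so only admissible actions are played. Corollary 6 gives each of the finitely many equilibrium inequalities in the limit.

(b) For each agent and each of its actions $a$ with positive probability under $q$, let $p_a$ be the conditional law of the others' profile given $a$. Let $f_a$ be a full-support belief to which $a$ is a best response. Then $a$ is a best response to every convex combination of $p_a$ and $f_a$. Choose a rational $c>0$ below all nonzero values of these distributions.

Draw profiles $z_1,z_2,\dots$ independently from $q$. Give agent $i$ the oracle $O_i:=O_x$, where $x$ encodes the sequence $z^i$ and the finitely many reals $p_a(y)$ and $f_a(y)$.

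Fix $i$, and let $\xi:=\sum_j2^{-j}\nu_j$ be the mixture for $O_i$. Its values are Borel functions of $z^i$. For any history $h$ of length $t-1$, put $a:=z_t^i$ and
$$d(h):=\xi\big(\{y:p_a(y)=0\}\mid h\big),\qquad\tau(\cdot\mid h):=(1-d(h))p_a+d(h)f_a.$$
Then $z_t^i$ is a best response to $\tau(\cdot\mid h)$. Also
$$\tau(y\mid h)\ge c\,\xi(y\mid h),\tag{4}$$
since $\tau(y\mid h)\ge c$ on the support of $p_a$ and $\tau(y\mid h)\ge c\,d(h)$ off it.

Now let $h_t$ be the history formed by $z_1,\dots,z_{t-1}$, and let $y_t:=z_t^{-i}$. Conditional on the whole sequence $z^i$, the mixture $\xi$ is fixed and the $y_t$ are independent with laws $p_{z_t^i}$. Under this conditional law,
$$M_N:=\prod_{t\le N}\frac{\xi(y_t\mid h_t)}{(1-d(h_t))\,p_{z_t^i}(y_t)}$$
is a nonnegative martingale, so it is almost surely bounded. By Fubini's theorem we can fix a sequence $z$ whose empirical distribution tends to $q$ and for which all $n$ of these martingales are bounded. Choose a rational $\varepsilon>0$ with $\varepsilon M_N<c/2$ for all agents and all $N\ge0$.

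We define an $O_i$-computable opponent $\rho$ and the mixture $\xi':=\varepsilon\xi+(1-\varepsilon)\rho$ by recursion on the length of $h$:
$$\omega(h):=\frac{\varepsilon\xi(h)}{\xi'(h)},\qquad\bar\omega:=\min\{\omega(h),c/2\},\qquad\rho(\cdot\mid h):=\frac{\tau(\cdot\mid h)-\bar\omega\,\xi(\cdot\mid h)}{1-\bar\omega}.$$
By (4) this is a distribution. Since $\rho$ occurs in the list, $\xi'$ is the mixture of a positive computable prior. Its conditionals are $\omega(h)\xi(\cdot\mid h)+(1-\omega(h))\rho(\cdot\mid h)$, which equals $\tau(\cdot\mid h)$ whenever $\omega(h)\le c/2$.

Agent $i$ uses Lemma 1(b) to select the larger of $c/2$ and $\omega(h)$. If it selects $c/2$, it plays $z_t^i$. Otherwise it uses Lemma 1(b) to best respond to $\xi'$. This is a myopic reflective Bayesian for $\xi'$.

Along $z$, induction on $N$ gives
$$\omega(h_{N+1})=\varepsilon\prod_{t\le N}\frac{\xi(y_t\mid h_t)}{\tau(y_t\mid h_t)}\le\varepsilon M_N<c/2.$$
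So with probability $1$ the agents play exactly the sequence $z$. ∎

## 5 UNKNOWN ENVIRONMENTS

### 5.1 THOMPSON SAMPLING

A Bayesian that does not know the game can stay below its security level forever [LTF16, Ex. 27]. We therefore turn to Thompson sampling.

The hypotheses are now *environments*, that is, kernels $\mu(e\mid ha)$ on a finite set of percepts. Each percept carries a rational reward in $[0,1]$. Let $\gamma_t\ge0$ be a discount function such that $\gamma_t$ and $\Gamma_t:=\sum_{k\ge t}\gamma_k\in(0,\infty)$ are computable. Values at time $t$ are normalized by $\Gamma_t$.

Let $\nu_j$ be the list of environments from Lemma 1(a). By Lemma 1(b) there are uniformly $O$-computable $\nu_j$-optimal policies $\pi_j$. A prior $w$ gives the mixture $\xi:=\sum_jw_j\nu_j$ and the posterior $p_j(h):=w_j\nu_j(h)/\xi(h)$.

Time is divided into episodes starting at computable times $1=t_1<t_2<\cdots$, and we write $g_k:=h_{t_k}$. In episode $k$ the Thompson sampling policy $\Pi$ draws $j$ from $p(g_k)$ and follows $\pi_j$.

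**Assumption 9.**

(a) The truncation errors $\varepsilon_k:=\Gamma_{t_{k+1}}/\Gamma_{t_k}$ tend to $0$.

(b) Machines are listed in order of length, and hard-coding an integer $m$ costs $O(\log m)$ bits.

(c) $w_j\propto j^{-s}$ for a rational $s>1$.

Thus a program of length $l$ has weight of order $2^{-sl}$ when all binary strings are programs. The *regret* against a policy $\pi'$ is
$$R_K:=\sum_{k\le K}\big(V_\mu^{\pi'}(g_k)-V_\mu^\Pi(g_k)\big).$$
As in the definition of asymptotic optimality, both policies are evaluated from the histories that the agent reaches.

**Theorem 10 (Thompson Sampling in Every Environment).** *Let $\theta\in[\frac12,1)$ be rational with $\theta s>1$. For every $O$-computable policy $\pi'$ there is a constant $C$ such that for every environment $\mu$ and every $K$,*
$$\mathbb E_\mu^\Pi R_K\le CK^\theta(\log_22K)^C+3\sum_{k<2K}\varepsilon_k.$$
*Moreover, $\limsup_KR_K/K\le0$ almost surely in every environment.*

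For $s>2$ and $\varepsilon_k\le k^{-1/2}$ the bound is $\sqrt K$ up to logarithms. The exponent $1/2$ cannot be improved in general, even for two-armed bandits [ACFS02].

### 5.2 PROOF OF THEOREM 10

Regret involves actions that the agent does not take, so Lemma 5 does not apply. Instead we show that the agent's worst-case environment is in its class.

Let $U_\mu^\pi(g_k)$ be the part of $V_\mu^\pi(g_k)$ earned within episode $k$, so that $0\le V-U\le\varepsilon_k$. Put
$$\Delta_k(\mu):=U_\mu^{\pi'}(g_k)-\sum_jp_j(g_k)U_\mu^{\pi_j}(g_k).$$
This differs from the $k$-th term of $R_K$ by at most $\varepsilon_k$. Conditioning on $g_k$ will mean starting the interaction there, which makes sense for every history.

**Lemma 11 (The Posterior Never Spreads Out).** *There is a constant $C_0$ with $\sum_jp_j(h)^\theta\le C_0$ for all $h$.*

*Proof.* Let $S:=\sum_jw_j^\theta<\infty$. The mixture $S^{-1}\sum_jw_j^\theta\nu_j$ is $O$-computable, so it equals some $\nu_i$. Since $x^\theta\le1+x$,
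$$\sum_jp_j(h)^\theta\le\sum_jw_j^\theta\Big(1+\frac{\nu_j(h)}{\xi(h)}\Big)=S+S\frac{\nu_i(h)}{\xi(h)}\le S+\frac S{w_i}.\qquad∎$$

Next we bound the regret inside the class. For $\theta=\frac12$ the bound has the form that Liu and Li [LL16] obtained for two bandit models. Similar potentials appear in proofs of posterior consistency [Wal04].

**Lemma 12 (Regret Inside the Class).** *If $p_i(g_k)>0$, then for all $L\ge1$,*
$$\mathbb E_{\nu_i}^\Pi\Big[\sum_{l=k}^{k+L-1}\big(\Delta_l(\nu_i)-2\varepsilon_l\big)\Bigm|g_k\Big]\le\frac{4C_0}{1-\theta}\Big(\frac L{p_i(g_k)}\Big)^\theta.$$

*Proof.* Consider episode $l$ with posterior $p$, where $p_i>0$ almost surely. Let $P_j^m$ be the law of this episode under $\nu_j$ and $\pi_m$. Let $d_{jm}$ be the total variation distance between $P_i^m$ and $P_j^m$, and put
$$H_j:=\sum_mp_md_{jm}^2,\qquad Y_j:=(p_j/p_i)^\theta.$$
By optimality of $\pi_i$ and $\pi_j$,
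$$U_{\nu_i}^{\pi'}\le U_{\nu_i}^{\pi_i}+\varepsilon_l\le U_{\nu_j}^{\pi_j}+d_{ji}+2\varepsilon_l\le U_{\nu_i}^{\pi_j}+d_{jj}+d_{ji}+2\varepsilon_l.$$
For $m\in\{i,j\}$, the condition $\theta\ge\frac12$ gives $p_j\le Y_jp_m^{1-\theta}$ and $d_{jm}\le d_{jm}^{2(1-\theta)}$. Hence $p_jd_{jm}\le Y_jH_j^{1-\theta}$. Distinguishing whether $H\ge1/L$ shows that $H^{1-\theta}\le L^\theta H+L^{\theta-1}$. Therefore
$$\Delta_l(\nu_i)-2\varepsilon_l\le2L^\theta\sum_jY_jH_j+2L^{\theta-1}\sum_jY_j.\tag{5}$$

For distributions $P,Q$ at total variation distance $d$, we have $\sum\sqrt{PQ}\le\sqrt{1-d^2}\le1-d^2/2$. The weighted AM–GM inequality then gives
$$\sum P^{1-\theta}Q^\theta\le2(1-\theta)\sum\sqrt{PQ}+2\theta-1\le1-(1-\theta)d^2.$$
Action probabilities cancel in likelihood ratios. So the conditional expectation of $Y_j$ after the episode is
$$Y_j\sum_mp_m\sum(P_i^m)^{1-\theta}(P_j^m)^\theta\le Y_j-(1-\theta)Y_jH_j.$$

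Let $Y$ be the value of $\sum_jY_j$ at $g_k$. In every later episode $\sum_jY_j$ has expectation at most $Y$, and the expectations of $\sum_jY_jH_j$ add up to at most $Y/(1-\theta)$. Sum (5) over the $L$ episodes and use $Y\le C_0p_i(g_k)^{-\theta}$ from Lemma 11. ∎

Now group the episodes into blocks by a computable sequence $1=k_1<k_2<\cdots$. Block $m$ consists of the $L_m:=k_{m+1}-k_m$ episodes starting with $k_m$. For a history $g$ at the start of this block, let
$$J_m(\mu,g):=\mathbb E_\mu^\Pi\Big[\sum_{k_m\le k<k_{m+1}}\Delta_k(\mu)\Bigm|g\Big].$$

**Lemma 13 (The Worst Case is in the Class).** *There are uniformly $O$-computable environments $\rho_m$ that agree with $\xi$ before block $m$ and satisfy $J_m(\mu,g)\le J_m(\rho_m,g)$ for all environments $\mu$ and all $g$.*

*Proof.* For $h$ extending $g$, let $\mu(h\mid g)$ be the product of the percept probabilities after $g$. For a policy $\pi$, let $\pi(h\mid g)$ be the product of the action probabilities after $g$. Within episode $k$ put $\Pi(h\mid g_k):=\sum_jp_j(g_k)\pi_j(h\mid g_k)$, and multiply these factors across episodes.

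If the last step $t$ of $h$ lies in episode $k$ of the block, define
$$c(h):=\frac{\gamma_tr_t}{\Gamma_{t_k}}\,\Pi(g_k\mid g)\big(\pi'(h\mid g_k)-\Pi(h\mid g_k)\big),$$
and set $c(g):=0$. These coefficients are $O$-computable and do not depend on $\mu$. Expanding the expectations gives the finite sum
$$J_m(\mu,g)=\sum_hc(h)\,\mu(h\mid g).$$
Thus $J_m(\mu,g)=F_\mu(g)$, where $F_\mu=c$ at the end of the block and
$$F_\mu(h)=c(h)+\sum_a\sum_e\mu(e\mid ha)F_\mu(hae).$$

Define $F$ by the same recursion with $\max_e$ in place of the average over $e$. Then $F$ is $O$-computable uniformly in $m$. By backward induction $F_\mu\le F$, with equality if $\mu$ always selects maximizing percepts. Let $\rho_m$ do so within the block, using Lemma 1(b), and follow $\xi$ elsewhere. ∎

The construction is not circular: $\Pi$ is defined from the full list of environments, and $\rho_m$ turns out to be on that list.

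*Proof of Theorem 10.* By Assumption 9(b), $\rho_m$ has an index bounded by a polynomial in $m$. Its prior weight is therefore at least inverse polynomial in $m$. At the start of block $m$ we have $\rho_m(g)=\xi(g)$, so on every history its posterior weight equals its prior weight. Lemmas 12 and 13 now give a constant $C_1$ such that for all $\mu$, $m$, and $g$,
$$J_m(\mu,g)\le C_1m^{C_1}L_m^\theta+2\sum_{k_m\le k<k_{m+1}}\varepsilon_k.\tag{6}$$

For the first claim take $k_m:=2^{m-1}$. Given $K$, modify $\mu$ to emit one fixed percept after episode $K$. This leaves $\Delta_1,\dots,\Delta_K$ unchanged and makes the later terms zero. Sum (6) over the at most $\log_22K$ blocks that meet $\{1,\dots,K\}$, and use $R_K\le\sum_{k\le K}(\Delta_k+\varepsilon_k)$.

For the second claim take $L_m:=\lceil k_mm^{-2/3}\rceil$. Then $k_m$ and $L_m$ grow faster than any polynomial, and $L_m/k_m=O(m^{-2/3})$. Let $B_m$ be the sum of the $\Delta_k(\mu)$ in block $m$. By (6), its conditional expectation $J_m$ is at most $o(L_m)$ uniformly in the history.

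Since $|B_m|\le L_m$ and $\sum_m(L_m/k_{m+1})^2<\infty$, the martingale $\sum_m(B_m-J_m)/k_{m+1}$ converges almost surely. Kronecker's lemma gives $\sum_{l\le m}(B_l-J_l)=o(k_{m+1})$, and hence $\sum_{l\le m}B_l\le o(k_{m+1})$. An incomplete block contributes at most $L_m=o(k_m)$, and $\varepsilon_k\to0$. ∎

### 5.3 MULTI-AGENT ENVIRONMENTS

Theorem 10 applies to an agent's subjective environment in any multi-agent system, whatever the other agents compute. It gives the following counterpart of Theorem 7(a) for unknown games.

**Corollary 14 (Convergence to Correlated Equilibrium).** *Let $n$ Thompson sampling agents with arbitrary oracles repeatedly play an unknown finite game, each observing only its own rewards. Suppose that episodes have length one and Assumption 9 holds, for example with $\gamma_t=2^{-t^2}$. Then almost surely every limit point of $\hat q_N$ is a correlated equilibrium.*

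*Proof.* Realize each agent's choices with its own independent uniform random numbers. Fix $i$ and condition on the numbers of all other agents. Their actions are then functions of $i$'s history, so $i$ faces a deterministic environment.

For $\phi:\mathcal A_i\to\mathcal A_i$, let $\pi'$ sample an action from $\Pi$ and apply $\phi$. This policy is $O_i$-computable, and $\Delta_t$ is $(1-\varepsilon_t)$ times the conditional expectation of $u_i(\phi(a_t^i),a_t^{-i})-u_i(a_t)$. Theorem 10 and the strong law for bounded martingale differences give the equilibrium inequality for $i$ and $\phi$. ∎

## 6 DISCUSSION

The reflective class was built so that equally powerful agents could learn about each other. We have shown that it also protects them from more powerful ones. With a limit computable oracle, this gives a limit computable, exactly Bayes-optimal agent whose long-run average reward no opponent can push below the security level. In matching pennies its remaining exploitability is a cost of having a universal prior: by Theorem 3(b), no other Bayesian with such a prior attains a smaller constant.

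Some cases remain open. Theorem 7 covers myopic agents, and we have not characterized the limits of play for patient ones. Theorem 10 measures regret at the resampling times and needs $s>1$. Unlike Theorem 3, it does not cover the Solomonoff prior $2^{-K(T)}$.

## A LIST OF NOTATION

| Symbol | Meaning |
|---|---|
| $O$ | a reflective oracle |
| $h_t$, $g_k$ | the history before time $t$, and before episode $k$ |
| $\mu$ | an arbitrary opponent or environment |
| $\nu_j$, $\pi_j$ | the $j$-th $O$-computable hypothesis and an optimal policy for it |
| $w_j$, $p_j$ | its prior and posterior weight |
| $\xi$ | the agent's mixture |
| $v$, $X_N$ | security level and exploitability |
| $\ell(N)$ | $\sqrt{\frac12N\ln\ln N}$ |
| $\mathcal Q$ | the correlated equilibria in admissible actions |
| $\Pi$, $R_K$ | Thompson sampling and its regret |
| $\varepsilon_k$ | the relative discount mass left after episode $k$ |
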